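# The Pareto Regret Frontier at All Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A regret guarantee may treat different experts differently, and it may treat different moments differently. Koolen determined the optimal trade-offs between two experts at a single known horizon, and asked what happens when the guarantee must hold in every round.

We solve the two-expert problem in which each expert has its own budget in each round. Over $T$ rounds the achievable guarantees form a polyhedron in $\mathbb R^{2T}$ with a Catalan number of vertices. We give the vertices, their strategies and an exact description by inequalities. Koolen's frontier is a two-dimensional projection of this polyhedron. We then determine the horizon-free frontier for budgets $\rho_k\sqrt t$ and for two small-loss budgets. Finally, for any finite number of experts, we give an integral test that decides which growth rates are compatible with constant regret to one favoured expert.

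## 1 Introduction

In prediction with expert advice, a learner tries to keep its cumulative loss $L_t$ close to the cumulative loss $L_t^k$ of each expert $k$. A worst-case guarantee has the form

$$L_t-L_t^k\le r_t^k\qquad\text{for each expert $k$ and each round $t$.}\tag{1}$$

We call the array $r$ a *schedule*. Its entries compete with each other. Staying close to one expert costs regret to the other, and tuning for one horizon costs regret at other horizons.

Two special cases have exact solutions for two experts. Koolen [1] allows unequal budgets but constrains only a known final round $T$. He shows that the frontier is a polygonal curve with $T+1$ vertices. Harvey, Liaw, Perkins and Randhawa [2] constrain every round but use the same budget $\rho\sqrt t$ for both experts. They show that the least possible $\rho$ is $\gamma/2\approx0.653$.

Here we ask which schedules (1) can be guaranteed in general, and by which strategies.

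### 1.1 This paper

We first characterise the realisable schedules for every finite horizon (Theorems 5 and 6). They form a polyhedron whose vertices correspond to pairs of non-crossing lattice paths, which we call *corridors*. There are exactly $\frac1{T+2}\binom{2T+2}{T+1}$ vertices. The strategy at a vertex runs a random walk until it leaves the corridor, and follows the expert on that side. Projecting onto the last round recovers the frontier of [1, Theorem 6].

We then remove the horizon. Theorem 9 gives the Pareto frontier of the guarantees $L_t-L_t^k\le\rho_k\sqrt t$ for all $t$, which is posed as an open problem in [1]. The result is exact for the discrete game, with no lower-order terms. Theorem 10 shows that constant regret to one expert is compatible with regret $\theta(t)\sqrt t+O(1)$ to the other if and only if

$$\int^\infty e^{-\theta(t)^2/2}\,t^{-1/2}\,\mathrm dt<\infty .$$

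Finally, we transfer these results to bounded linear losses and find the horizon-free frontiers for the first two data-dependent budgets proposed in [1]. The integral test extends to any finite number of experts. The exact frontiers are for two experts only.

### 1.2 Related work

One line of work solves prediction games exactly. Cover [3] characterised the achievable loss bounds for binary sequences of known length. Abernethy, Warmuth and Yellin [4] implemented minimax strategies by random walks. Known-horizon games with three, four and five experts have been solved asymptotically [5, 6, 7]. Luo and Schapire [8] showed that an unknown horizon has a price, and [2] found that price for two experts with equal budgets. Our lower bound in Section 4 follows the plan of [2], which stops a random walk at a square-root boundary [9, 10].

A second line of work favours some comparators over others. Even-Dar et al. [11] and Kapralov and Panigrahy [12] obtain very small regret to one benchmark at a logarithmic cost elsewhere. Parameter-free methods do so without a horizon [13, 14, 15]. The potential that we use in Section 4 is a tilted form of the one in [2, 15]. The closest result to Theorem 9 is that of Andoni and Panigrahy [16], who derive a two-expert trade-off for *discounted* regret as the discount factor tends to one. Their curve and ours agree up to scale. Our contribution there is to prove that this curve is exactly the frontier of the undiscounted game.

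We also borrow from probability. The trimming step in Theorem 5 is a discrete two-sided version of the barrier solution to stopping problems with a prescribed law [17, 18]. Theorem 10 is modelled on the Kolmogorov–Erdős test [19], and its upper bound uses the method of mixtures [20].

## 2 Setup

In round $t$ of the absolute loss game the learner chooses $p_t\in[0,1]$, sees $x_t\in\{0,1\}$ and loses $|p_t-x_t|$. Expert $k\in\{0,1\}$ always predicts $k$. We write $R_t^k=L_t-L_t^k$.

**Definition 1.** Let $T\le\infty$. A schedule $r=\langle r_t^0,r_t^1\rangle_{1\le t\le T}$ is *realisable* if some strategy ensures $R_t^k\le r_t^k$ for all $k$, all $t$ and all outcome sequences. The set of realisable schedules is $\mathbb B_T$. We put $r_0^k=0$.

Let

$$\epsilon_t=2x_t-1,\qquad S_t=\sum_{j\le t}\epsilon_j,\qquad W_t=\sum_{j\le t}p_j\epsilon_j .$$

Then $R_t^k=kS_t-W_t$. The learner therefore meets the schedule if and only if

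$$W_t\ge g_t(S_t)\quad\text{for all }t,\qquad\text{where}\quad g_t(s):=\max\{-r_t^0,\;s-r_t^1\}.$$

The position $S_t$ lies in $\mathbb Z_t:=t+2\mathbb Z$, whose elements we call *sites*. For a function $\phi$ we write

$$P\phi(s)=\frac{\phi(s+1)+\phi(s-1)}2,\qquad \nabla\phi(s)=\frac{\phi(s+1)-\phi(s-1)}2 .$$

Thus $\phi(s\pm1)=P\phi(s)\pm\nabla\phi(s)$. The values of $\nabla\phi$ are the *slopes* of $\phi$.

Two observations from [1] carry over. First, $\mathbb B_T$ is convex, because predictions can be averaged. Second, $R^k$ cannot decrease while the outcome is $k$. So realisable schedules are non-negative, and replacing $r_t^k$ by $\inf_{j\ge t}r_j^k$ does not affect realisability.

An infinite schedule is realisable if all its finite truncations are. Indeed, the strategies form a compact product of intervals, and each constraint is closed.

## 3 The exact trade-off profile over experts and rounds

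In this section $T$ is finite unless stated otherwise. We prepare one tool for each player, and then describe $\mathbb B_T$ by vertices and by inequalities.

The adversary tosses a fair coin and decides when to stop and which expert to compare with.

**Lemma 2.** *Let the outcomes be independent and uniform. Let $\tau\ge1$ be a bounded stopping time, and let $I\in\{0,1\}$ be a label chosen at time $\tau$. Both may use independent randomisation. Then every strategy has $\mathbb E R_\tau^I=\mathbb E[IS_\tau]$. In particular, if $\tau\le T$ and $r\in\mathbb B_T$, then $\mathbb E\,r_\tau^I\ge\mathbb E[IS_\tau]$.*

*Proof.* We have $R_\tau^I=IS_\tau-W_\tau$, and $W$ is a martingale started at $0$. ∎

The learner follows the slope of a potential.

**Lemma 3.** *Let $T\le\infty$. Suppose that the functions $\Psi_t$, defined either on the sets $\mathbb Z_t$ or all on $\mathbb R$, satisfy*

$$\Psi_t\ge g_t,\qquad P\Psi_{t+1}\le\Psi_t,\qquad P\Psi_1(0)\le0\tag{2}$$

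*for all $t\ge1$ within the horizon. Then the clipped functions $\Phi_t(s)=\inf_y\{\Psi_t(y)+(s-y)_+\}$ also satisfy (2), and $p_t=\nabla\Phi_t(S_{t-1})$ realises $r$. If $\Psi_t$ is non-decreasing and 1-Lipschitz, then $\Phi_t=\Psi_t$.*

*Proof.* Every non-decreasing 1-Lipschitz function $\phi$ satisfies $\phi(s)\le\phi(y)+(s-y)_+$. This gives $\Phi_t\ge g_t$ and the last claim. Using $y\pm1$ in the infimum at $s\pm1$ gives $P\Phi_{t+1}(s)\le P\Psi_{t+1}(y)+(s-y)_+$ for every $y$, which gives the rest of (2).

Each $\Phi_t$ is non-decreasing and 1-Lipschitz, so $p_t\in[0,1]$. Since $\Phi_t(S_t)=P\Phi_t(S_{t-1})+p_t\epsilon_t$, induction gives $W_t\ge\Phi_t(S_t)\ge g_t(S_t)$. ∎

The two tools turn out to match on the following objects.

**Definition 4.** A *corridor* of length $T$ is a pair of paths $(l_t)_{t=0}^T$ and $(u_t)_{t=0}^T$ with steps $\pm1$, such that

$$l_0=u_0=0,\qquad l_t\le u_t,\qquad l_T=u_T .$$

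For $1\le t\le T$ and $s\in\mathbb Z_{t-1}$, its *exit probability* is

$$\pi_t(s)=\begin{cases}1& s>u_t,\\ 0& s<l_t,\\ P\pi_{t+1}(s)& l_t<s<u_t.\end{cases}\tag{3}$$

By parity these cases are exhaustive, and the third does not occur at $t=T$. We write $\mathrm{Cat}_n=\frac1{n+1}\binom{2n}n$. Our first main result is the following.

**Theorem 5.** *For a corridor $C$ of length $T$, define the schedule $r(C)$ by*

$$r_t^0(C)=\sum_{j=1}^t\pi_j(l_{j-1}),\qquad r_t^1(C)=\sum_{j=1}^t\bigl(1-\pi_j(u_{j-1})\bigr).\tag{4}$$

*The strategy $p_t=\pi_t(S_{t-1})$ realises $r(C)$, and*

$$\mathbb B_T=\operatorname{conv}\{r(C): C\text{ a corridor of length }T\}+[0,\infty)^{2T}.$$

*The points $r(C)$ are distinct, and each is a Pareto optimal vertex. Hence $\mathbb B_T$ has exactly $\mathrm{Cat}_{T+1}$ vertices, and every Pareto optimal schedule is realised by an average of corridor strategies.*

*Proof.* It is convenient to let the walls jump inwards. A *loose corridor* is defined like a corridor, except that the condition on steps is replaced by

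$$l_t,u_t\in\mathbb Z_t,\qquad u_t\le u_{t-1}+1,\qquad l_t\ge l_{t-1}-1 .$$

*Step 1: the potential of a loose corridor.* Put $\Phi_T(s)=(s-u_T)_+-c$. For $t<T$ define on $\mathbb Z_t$

$$\Phi_t(s)=\begin{cases}P\Phi_{t+1}(s)& l_t\le s\le u_t,\\ P\Phi_{t+1}(l_t)& s<l_t,\\ P\Phi_{t+1}(u_t)+s-u_t& s>u_t.\end{cases}$$

Choose $c$ so that $\Phi_0(0)=0$. The slopes obey recursion (3), so $\nabla\Phi_t=\pi_t\in[0,1]$. The slopes of $P\Phi_{t+1}$ then lie in $[0,1]$ too, and hence $P\Phi_{t+1}\le\Phi_t$ at every site.

Define $r_t^0=\max_s(-\Phi_t(s))$ and $r_t^1=\max_s(s-\Phi_t(s))$. By Lemma 3 the stated strategy realises this schedule. Moreover,

$$\Phi_t(s)=-r_t^0\quad\text{for }s\le l_t,\qquad \Phi_t(s)=s-r_t^1\quad\text{for }s\ge u_t.\tag{5}$$

We have $\Phi_t(u_{t-1}+1)=\Phi_{t-1}(u_{t-1})+\pi_t(u_{t-1})$. By (5) this says $r_t^1=r_{t-1}^1+1-\pi_t(u_{t-1})$. The same computation at $l_{t-1}-1$ gives $r_t^0=r_{t-1}^0+\pi_t(l_{t-1})$. So the schedule is (4).

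*Step 2: loose corridors give no new schedules.* Suppose that $u_{t+1}\le u_t-3$. Then $l_t\le l_{t+1}+1\le u_t-2$, so $t\geq1$, and lowering $u_t$ by $2$ leaves a loose corridor. The function $P\Phi_{t+1}$ has slope $1$ from $u_t-2$ upwards, so this change does not alter any potential. The lower wall is treated symmetrically. After finitely many changes we obtain a corridor with the same schedule.

*Step 3: every weighted sum of budgets is minimised by a corridor.* Let $\mu_t^k\ge0$ be weights with total $1$ and with $\mu_T^0+\mu_T^1>0$. We construct a rule for which $(I,\tau)$ has law $\mu$.

At time $t$, consider the distribution of $S_t$ over the paths that have not yet stopped. Stop its highest $\mu_t^1$ units of mass with label $1$, and its lowest $\mu_t^0$ units with label $0$. Randomise where an atom has to be divided.

For $t<T$ some mass survives, and we let $l_t$ and $u_t$ be its lowest and highest sites. At time $T$ all mass stops. We let $l_T=u_T$ be an occupied site with all label-1 mass at or above it and all label-0 mass at or below it.

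This defines a loose corridor $C$. The walk continues only from $[l_t,u_t]$, so $\Phi_t(S_t)$ stopped at $\tau$ is a martingale. Label $1$ is used only at sites $s\ge u_t$, and label $0$ only at sites $s\le l_t$. By (5),

$$\Phi_\tau(S_\tau)=IS_\tau-r_\tau^I(C).\tag{6}$$

Taking expectations and using Lemma 2, we obtain

$$\mu\cdot r(C)=\mathbb E[IS_\tau]\le\mu\cdot r\qquad\text{for every }r\in\mathbb B_T.\tag{7}$$

By Step 1 and convexity, the polyhedron in the statement is contained in $\mathbb B_T$. A point of $\mathbb B_T$ outside it would be strictly separated from it by some $\mu\ge0$. After a small perturbation and a normalisation, $\mu$ is positive with total $1$. This contradicts (7) and Step 2.

*Step 4: every corridor gives a vertex.* Fix a corridor $C$ and use the following rule.

- Above the corridor, stop with label $1$. Below it, stop with label $0$.
- For $1\le t<T$, stop at $u_t$ with label $1$ with probability $1/3$, and at $l_t$ with label $0$ with probability $1/3$. Both possibilities apply if $l_t=u_t$.
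- At the final site $u_T$, stop with a uniformly random label.

Let $\mu$ be the law of $(I,\tau)$. All its entries are positive, because the walk can follow either wall. Equations (6) and (7) hold as before. We show that $r(C)$ is the only minimiser of $\mu\cdot r$ over $\mathbb B_T$.

Let $r$ be a minimiser, and take a strategy that realises it. By Lemma 2, $R_\tau^I=r_\tau^I$ almost surely. Put $D_t=W_t-\Phi_t(S_t)$ and $d_t^k=r_t^k(C)-r_t^k$. Then (6) gives $D_\tau=d_\tau^I$.

Call a history of length $t$ *live* if it lies in the corridor at all times before $t$. Every live history of length $T$ stops, and one that ends at $u_T$ can receive either label. So $d_T^0=d_T^1=:d$, and $D_T=d$ on all live histories.

Suppose that $D_{t+1}=d$ on all live histories. If a live history of length $t$ ends in $[l_t,u_t]$, then $D_t$ is the average over its two live extensions, so $D_t=d$. For $t\ge1$, histories ending on a wall may stop, which forces $d_t^0=d_t^1=d$. Live histories ending outside the corridor do stop, so they also have $D_t=d$. At $t=0$ we get $d=D_0=0$, and hence $r=r(C)$.

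*Step 5: counting.* If $u$ steps down in round $t$, then $\pi_t(u_{t-1})=1$. If $u$ steps up, then a walk placed at $u_t-1$ at time $t$ that always moves down never gets above $u$, so $\pi_t(u_{t-1})<1$. Thus $r^1(C)$ increases exactly when $u$ steps up. Likewise $r^0(C)$ increases exactly when $l$ steps down. So $r(C)$ determines $C$.

Finally, interleave the steps of $u$ with the negated steps of $l$, and add an initial up-step and a final down-step. This is a bijection from corridors to Dyck paths of length $2T+2$, of which there are $\mathrm{Cat}_{T+1}$. ∎

Corridors also supply all the obstructions. Given a corridor $C$ of length $n\ge0$, run the fair walk $S$ from the origin. Let $\sigma$ be the first time $t\leq n$ at which $S_t\notin[l_t,u_t]$, or $n+1$ if there is none. Let the label be the last outcome, $I=x_\sigma$. An exit above the corridor then has label $1$, and an exit below it has label $0$.

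**Theorem 6.** *Let $T\le\infty$. A non-negative, non-decreasing schedule $r$ is realisable if and only if*

$$\mathbb E\,r_\sigma^I\ \ge\ \mathbb E[IS_\sigma]\qquad\text{for every corridor of length }n<T.\tag{8}$$

*For finite $T$, none of these $\mathrm{Cat}_1+\dots+\mathrm{Cat}_T$ inequalities can be omitted.*

*Proof.* Necessity is Lemma 2. For sufficiency we may take $T$ finite. Define

$$U_T=g_T,\qquad U_t=\max\{g_t,PU_{t+1}\}\quad(0\le t<T).\tag{9}$$

If $U_0(0)\le0$, then Lemma 3 shows that $r$ is realisable. So assume $U_0(0)>0$. We will find a corridor that violates (8).

Call a site $s$ at time $t$ a *$k$-site* if $U_t(s)=ks-r_t^k$, and *open* if it is neither a 0-site nor a 1-site. The slopes of $U_t$ lie in $[0,1]$. Hence the 1-sites are closed upwards, the 0-sites are closed downwards, and the open sites form an interval between them.

The two successors of an open site cannot both be $k$-sites for the same $k$. Otherwise $PU_{t+1}(s)=ks-r_{t+1}^k\le g_t(s)$.

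The origin is open. The open sites that can be reached from it through open sites form intervals $[l_t,u_t]$, for $t$ up to some last time $n<T$. Clearly $u_{t+1}\le u_t+1$. If $u_{t+1}\le u_t-3$, both successors of $u_t$ would be 1-sites. So $u$ has steps $\pm1$, and the same holds for $l$.

For a site $s\in[l_n,u_n]$, neither successor is open. It follows that $s+1$ is a 1-site, while $s-1$ is a 0-site and not a 1-site. This cannot hold for two neighbouring values of $s$, so $l_n=u_n$.

We have found a corridor whose walk continues at open sites and stops at an $I$-site. Therefore

$$\mathbb E[IS_\sigma-r_\sigma^I]=\mathbb E\,U_\sigma(S_\sigma)=U_0(0)>0,$$

which violates (8). The last claim is proved in Appendix A.1. ∎

### 3.1 The optimal strategies and random walks

Recursion (3) gives a way to sample a hard prediction in round $t$. Place a simple random walk at position $S_{t-1}$ at time $t$, and run it until it is outside the corridor. Predict $1$ if it is above and $0$ if it is below. This takes at most $T-t$ steps. For given weights $\mu$, the trimming in Step 3 finds a best corridor in $O(T^2)$ arithmetic operations.

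For $T=2$ the five vertices $(r_1^0,r_2^0;\,r_1^1,r_2^1)$ are

$$(0,0;1,2),\quad(0,1;1,1),\quad(\tfrac12,\tfrac12;\tfrac12,\tfrac12),\quad(1,1;0,1),\quad(1,2;0,0).$$

The second and fourth would be dominated if only the last round counted.

To recover the fixed-horizon frontier, put all the weight $\mu$ on round $T$. Nothing is trimmed earlier, so the loose corridor is determined by its endpoint $e\in\{-T,-T+2,\dots,T\}$. Its final budgets are

$$\langle r_T^0,r_T^1\rangle=\langle\,\mathbb E(S_T-e)_+,\ \mathbb E(e-S_T)_+\rangle .$$

These are the $T+1$ vertices of [1, Theorem 6].

## 4 The horizon-free regret rate trade-off profile

We now take $T=\infty$ and let the budgets grow like $\sqrt t$.

**Definition 7.** The set $\mathbb H$ of *horizon-free rates* consists of all $\langle\rho_0,\rho_1\rangle\in[0,\infty)^2$ for which the schedule $r_t^k=\rho_k\sqrt t$ is realisable.

We use the functions

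$$N(y)=\int_0^ye^{z^2/2}\,\mathrm dz,\qquad F(y)=yN(y)-e^{y^2/2},\qquad G(y)=\frac{F(y)}y\quad(y>0).$$

The function $F$ is even and convex, with $F'=N$ and $F''=e^{y^2/2}=yF'-F$. Since $G'(y)=e^{y^2/2}/y^2$, the function $G$ increases from $-\infty$ to $\infty$.

Call $a,b>0$ *matched* if $G(a)+G(b)=0$. Each $a$ is matched with exactly one $b$, which decreases continuously from $\infty$ to $0$ as $a$ grows.

Each matched pair gives a linear constraint on the rates.

**Lemma 8.** *Let $\rho_0,\rho_1\ge0$. Suppose that a strategy guarantees $R_t^k\le\rho_k\sqrt t+c$ whenever $L_t^k\le t/2$, for some constant $c$. Then $\rho_0/a+\rho_1/b\ge1$ for all matched $a,b$.*

*Proof.* By continuity it suffices to prove the inequality when $G(a)+G(b)<0$. Pick $\kappa$ with $G(b)<\kappa<-G(a)$. The concave function $h(y)=\kappa y-F(y)$ is positive at $-a$ and at $b$. So for some $\eta>0$ we have $h\ge2\eta$ on a neighbourhood of $[-a,b]$.

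Let $H(t,s)=\sqrt t\,\bigl(h(s/\sqrt t)-\eta\bigr)$. Since $h''-yh'+h=0$, we have $\partial_tH+\frac12\partial_s^2H=-\eta/(2\sqrt t)$. Taylor's theorem gives, uniformly for $s/\sqrt t\in[-a,b]$,

$$\frac{H(t+1,s+1)+H(t+1,s-1)}2-H(t,s)=-\frac\eta{2\sqrt t}+O(1/t).$$

Fix a large $n$, and let $\tau$ be the first $t$ with $S_t\notin(-a\sqrt{n+t},\,b\sqrt{n+t})$. Up to and including time $\tau$, the process $H(n+t,S_t)$ is a supermartingale and is at least $\eta\sqrt{n+t}$. Hence $\mathbb E\sqrt{n+\tau}<\infty$.

Now $|S_{t\wedge\tau}|\le\max(a,b)\sqrt{n+\tau}+1$, so dominated convergence gives $\mathbb ES_\tau=0$. Therefore

$$A:=\mathbb E(S_\tau)_+=\mathbb E(-S_\tau)_+\ge\tfrac12\min(a,b)\sqrt n .$$

Apply Lemma 2 at time $t\wedge\tau$, with label $1$ if $S_{t\wedge\tau}>0$ and label $0$ otherwise. The labelled expert has lost at most half of the rounds. Letting $t\to\infty$, again by dominated convergence, we obtain

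$$A\le\mathbb E[\rho_I\sqrt\tau]+c\le\Bigl(\frac{\rho_0}a+\frac{\rho_1}b\Bigr)A+c .$$

The second step uses $\sqrt\tau\le S_\tau/b$ at an upper exit and $\sqrt\tau\le-S_\tau/a$ at a lower exit. Divide by $A$ and let $n\to\infty$. ∎

Our second main result says that each of these constraints is attained.

**Theorem 9.** *The set $\mathbb H$ consists of the points on or to the north-east of the curve*

$$\langle\rho_0,\rho_1\rangle=\frac{\langle e^{a^2/2},\,e^{b^2/2}\rangle}{N(a)+N(b)},\qquad a,b\text{ matched},\tag{10}$$

*and this curve is its Pareto frontier. The point (10) is realised by*

$$p_t=\frac12\int_{-1}^1\left[\frac{N(a)+N\bigl((S_{t-1}+z)/\sqrt t\bigr)}{N(a)+N(b)}\right]_0^1\mathrm dz,$$

*where $[\,\cdot\,]_0^1$ denotes truncation to $[0,1]$. Allowing an additional $o(\sqrt t)$ in the budgets does not enlarge $\mathbb H$.*

*Proof.* For $t>0$ we have

$$f_t(s):=\sqrt t\,F(s/\sqrt t)=\sqrt{\frac2\pi}\int_0^\infty\frac{\cosh(\lambda s)\,e^{-\lambda^2t/2}-1}{\lambda^2}\,\mathrm d\lambda .\tag{11}$$

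Indeed, both sides are even in $s$, equal $-\sqrt t$ at $s=0$, and have second derivative $e^{s^2/(2t)}/\sqrt t$. The operator $P$ multiplies $\cosh(\lambda s)$ by $\cosh\lambda\le e^{\lambda^2/2}$. So (11) gives $Pf_{t+1}\le f_t$ and $Pf_1(0)\le0$.

Let $\rho$ be the point (10), and put

$$\Psi_t(s)=\frac{N(a)\,s+f_t(s)}{N(a)+N(b)}.\tag{12}$$

This convex function has derivative $0$ at $-a\sqrt t$ and derivative $1$ at $b\sqrt t$. Its tangent lines at these points are $-\rho_0\sqrt t$ and $s-\rho_1\sqrt t$. Hence $\Psi_t\ge g_t$, and Lemma 3 applies. Clipping truncates the derivative of $\Psi_t$ to $[0,1]$, which gives the stated strategy.

Being matched means that $N(a)+N(b)=e^{a^2/2}/a+e^{b^2/2}/b$. So the point (10) lies on the line $\rho_0/a+\rho_1/b=1$, and it is Pareto optimal by Lemma 8.

Now let $\rho'\ge0$ satisfy all the constraints of Lemma 8. Then $\rho'_0>0$, since otherwise $\rho_1'\ge b$ for every $b$. The first coordinate of (10) is continuous in $a$, and it tends to $0$ as $a\to0$ and to $\infty$ as $a\to\infty$. So some point $\rho$ of the curve has $\rho_0=\rho_0'$. The constraint through that point gives $\rho_1'\ge\rho_1$.

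Finally, for each $\varepsilon>0$, a budget $\rho_k\sqrt t+o(\sqrt t)$ is at most $(\rho_k+\varepsilon)\sqrt t+c$ for some $c$. It is therefore subject to the same constraints. ∎

The symmetric point has $a=b=\gamma\approx1.307$, the positive root of $F$. There $\rho_0=\rho_1=\gamma/2$, which is the result of [2].

### 4.1 The price of the horizon in the tails

As $b\to\infty$ we have $a\to0$ and $N(b)=e^{b^2/2}\bigl(b^{-1}+b^{-3}+O(b^{-5})\bigr)$. Thus $\rho_1^2=b^2-2+o(1)$. Since $\rho_0=\rho_1e^{(a^2-b^2)/2}$, the frontier satisfies

$$\rho_0\sim\rho_1\,e^{-\rho_1^2/2-1}\qquad(\rho_1\to\infty).$$

With a known horizon the tail is $e^{-\rho_1^2/2}/(\sqrt{2\pi}\,\rho_1^2)$ [1, Section 4.1]. Not knowing the horizon therefore multiplies the smaller budget by about $\sqrt{2\pi}\,\rho_1^3/e$, which is unbounded.

The prior-based rates $\langle\sqrt{-\ln(1-q)},\sqrt{-\ln q}\rangle$ are asymptotically realisable with a known horizon [1, Theorem 9]. They have $\rho_0\sim e^{-\rho_1^2/2}$ as $q\to0$, so for all small $q>0$ they are not horizon-free rates.

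### 4.2 Constant regret to one expert

At the end of the tail we ask for *bounded* regret to expert $0$. The other budget must then grow faster than $\sqrt t$, and the next theorem says exactly how much faster. For a non-decreasing function $\theta:(0,\infty)\to[1,\infty)$, let

$$c(\theta)=\int_0^\infty\frac{e^{-\theta(z)^2/2}}{\sqrt z}\,\mathrm dz .$$

**Theorem 10.** *The schedule $\langle c,\ \theta(t)\sqrt t+c\rangle_{t\ge1}$ is realisable for some constant $c$ if and only if $c(\theta)<\infty$. In that case $c=c(\theta)$ suffices.*

*Proof.* We prove sufficiency here and necessity in Appendix A.2. Put $\lambda_z=\theta(z)/\sqrt z$ and

$$\Psi_t(s)=\int_0^\infty z^{-1/2}\exp\Bigl(\lambda_zs-\tfrac12\lambda_z^2t-\tfrac12\theta(z)^2\Bigr)\mathrm dz-c(\theta).$$

The integral is at most $e^{s^2/(2t)}c(\theta)$, so it is finite. The inequality $\cosh\lambda\le e^{\lambda^2/2}$ gives the last two conditions in (2). It remains to show that the integral is at least $y_+$, where $y=s-\theta(t)\sqrt t$.

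Restrict the integral to those $z$ for which $w=\sqrt{t/z}$ lies in $[1,1+1/\theta(t)]$. There the exponent equals

$$\lambda_zy+w\,\theta(z)\bigl(\theta(t)-\theta(z)\bigr)-\tfrac12\theta(z)^2(w-1)^2\ \ge\ \lambda_zy+\theta(t)-\theta(z)-\tfrac12 .$$

We have $e^{\lambda_zy}\ge e\lambda_zy_+$ and $\theta(z)e^{\theta(t)-\theta(z)}\ge\theta(t)$. So the integrand is at least $\theta(t)y_+/z$. Over this range,

$$\int\frac{\mathrm dz}z=2\ln\Bigl(1+\frac1{\theta(t)}\Bigr)\ge\frac1{\theta(t)},$$

which completes the proof. ∎

For example, bounded regret to one expert is compatible with regret $\sqrt{t(\ln t+\kappa\ln\ln t)}+O(1)$ to the other exactly when $\kappa>2$.

## 5 Extensions

### 5.1 Linear losses and small-loss budgets

With *dot loss*, the experts suffer arbitrary losses $\ell_t^0,\ell_t^1\in[0,1]$ and the learner suffers $(1-p_t)\ell_t^0+p_t\ell_t^1$. Absolute loss is the case $\ell_t=\langle x_t,1-x_t\rangle$. With $\epsilon_t=\ell_t^0-\ell_t^1\in[-1,1]$, the identity $R_t^k=kS_t-W_t$ still holds.

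**Theorem 11.** *For every $T\le\infty$, the realisable schedules for dot loss are exactly $\mathbb B_T$.*

*Proof.* By convexity and compactness it suffices to realise each $r(C)$ under dot loss. Interpolate the potentials $\Phi_t$ of $C$ linearly between sites. This commutes with $P$, and $g_t$ is convex, so (2) holds on $\mathbb R$.

By induction in (3), each $\pi_t$ is non-decreasing, so $\Phi_t$ is convex. Hence $\Phi_t(s+\epsilon)\le P\Phi_t(s)+\epsilon\nabla\Phi_t(s)$ for $|\epsilon|\le1$. The induction in Lemma 3 needs nothing more. ∎

Two of the data-dependent budgets proposed in [1] have the same frontier as $\sqrt t$, up to scale.

**Theorem 12.** *Consider either absolute loss or dot loss, and let $\rho\ge0$.*

1. *Some strategy guarantees $R_t^k\le\rho_k\sqrt{L_t^k}+O(1)$ for all $k,t$ if and only if $\rho\in\sqrt2\,\mathbb H$.*
2. *Some strategy guarantees $R_t^k\le\rho_k\sqrt{L_t^k(t-L_t^k)/t}+O(1)$ for all $k,t$ if and only if $\rho\in2\,\mathbb H$.*

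*Proof.* When $L_t^k\le t/2$, the two square roots are at most $\sqrt{t/2}$ and $\sqrt t/2$ respectively. So necessity follows from Lemma 8, whose constraints describe $\mathbb H$ by the proof of Theorem 9.

For sufficiency, let $\rho$ be a point (10), and put $M_t^k=\min\{L_t^k,\,t-L_t^k\}$. This quantity is non-decreasing in $t$, and it is at most both $L_t^k$ and $2L_t^k(t-L_t^k)/t$. So it is enough to guarantee $R_t^k\le\rho_k\sqrt{2M_t^k}+O(1)$ under dot loss.

We run the strategy of Theorem 9 on the clock $v_t=\sum_{j\le t}|\epsilon_j|$. Define $\Psi_v$ for real $v\ge0$ by (12) and the integral in (11), so that $\Psi_0(0)=0$ and $\Psi_0=\infty$ elsewhere. The integral shows that $\Psi_v(s)$ is jointly convex in $(v,s)$. Its clipped version $\Phi_v(s)$ is a partial infimum of a jointly convex function, so it is jointly convex too. As before, $P\Phi_{v+1}\le\Phi_v$.

In state $(v,s)$ play $p=\nabla\Phi_{v+1}(s)$. Then

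$$\Phi_{v+|\epsilon|}(s+\epsilon)\le(1-|\epsilon|)\Phi_v(s)+|\epsilon|\,\Phi_{v+1}(s+\operatorname{sign}\epsilon)\le\Phi_v(s)+p\epsilon .$$

Hence $W_t\ge\Phi_{v_t}(S_t)$, and so $R_t^k\le\rho_k\sqrt{v_t}$.

We now treat $k=1$, the other case being symmetric. Let $j\in\{0,\dots,t\}$ be the last time with $S_j\le b\sqrt{v_j+1}+1$. The learner plays $1$ in rounds $j+2,\dots,t$, so $R_t^1\le R_j^1+1$.

If $S_j\le-\rho_0\sqrt{v_j}$, then $R_j^1=R_j^0+S_j\le0$ and we are done. Otherwise $|S_j|\le B(\sqrt{v_j}+1)$, where $B=\max\{\rho_0,b+1\}$. Summing the inequalities $|\epsilon|\le\ell^0+\ell^1$ and $|\epsilon|\le2-\ell^0-\ell^1$ over rounds gives $v_j\le2M_j^1+|S_j|$. Therefore $\sqrt{v_j}\le\sqrt{2M_t^1}+B+\sqrt B$, and the bound follows. ∎

### 5.2 More than two experts

The integral test needs no change for dot loss with experts $0,\dots,K-1$. We use the unbalanced chain of two-expert predictors from [1].

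**Theorem 13.** *Let $\theta_1,\dots,\theta_{K-1}:(0,\infty)\to[1,\infty)$ be non-decreasing. There are a strategy and a constant $c$ with*

$$R_t^0\le c,\qquad R_t^k\le\theta_k(t)\sqrt t+c\qquad\text{for all }k\ge1\text{ and all }t$$

*if and only if every $c(\theta_k)$ is finite. In that case $c=\sum_kc(\theta_k)$ suffices.*

*Proof.* For necessity, fix $k$ and give every other expert the losses of expert $0$. Then apply Theorem 10.

For sufficiency, let $A_0$ be expert $0$. Let $A_k$ combine $A_{k-1}$, as the favoured expert, with expert $k$, using Theorems 10 and 11. The loss of $A_k$ exceeds that of $A_{k-1}$ by at most $c(\theta_k)$, and that of expert $k$ by at most $\theta_k(t)\sqrt t+c(\theta_k)$. Summing along the chain shows that $A_{K-1}$ has the required guarantee. ∎

## 6 Conclusion

We described all trade-offs of worst-case regret across two experts and across rounds. Corridors index both the vertices of the achievable set and the inequalities that decide membership in it. For $\sqrt t$ budgets and two small-loss budgets the horizon-free frontier is one explicit curve, up to scale. For constant regret to a favoured expert, feasibility is decided by an integral.

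The horizon-free frontier for unequal $\sqrt t$ budgets and three or more experts remains open. Our trimming argument relies on the states being linearly ordered, so that case will need a different idea.

## References

[1] W. M. Koolen. The Pareto regret frontier. *NIPS*, 2013.

[2] N. J. A. Harvey, C. Liaw, E. Perkins and S. Randhawa. Optimal anytime regret with two experts. *Mathematical Statistics and Learning* 6:87–142, 2023.

[3] T. M. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.

[4] J. Abernethy, M. K. Warmuth and J. Yellin. Optimal strategies from random walks. *COLT*, 2008.

[5] Y. Abbasi-Yadkori, P. L. Bartlett and V. Gabillon. Near minimax optimal players for the finite-time 3-expert prediction problem. *NIPS*, 2017.

[6] E. Bayraktar, I. Ekren and X. Zhang. Finite-time 4-expert prediction problem. arXiv:1911.10936.

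[7] J. Calder and N. Drenska. The finite-horizon five-expert prediction problem. arXiv:2609.38035.

[8] H. Luo and R. E. Schapire. Towards minimax online learning with unknown time horizon. *ICML*, 2014.

[9] L. Breiman. First exit times from a square root boundary. *Fifth Berkeley Symposium*, 1967.

[10] P. Greenwood and E. Perkins. A conditioned limit theorem for random walk and Brownian local time on square root boundaries. *Annals of Probability* 11, 1983.

[11] E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning* 72, 2008.

[12] M. Kapralov and R. Panigrahy. Prediction strategies without loss. *NIPS*, 2011.

[13] H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*, 2014.

[14] F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NIPS*, 2016.

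[15] Z. Zhang, A. Cutkosky and I. Paschalidis. PDE-based optimal strategy for unconstrained online learning. *ICML*, 2022.

[16] A. Andoni and R. Panigrahy. A differential equations approach to optimizing regret trade-offs. arXiv:1305.1359.

[17] S. V. Anulova. On Markov stopping times with a given distribution for a Wiener process. *Theory of Probability and its Applications* 25, 1980.

[18] M. Beiglböck, M. Eder, C. Elgert and U. Schmock. Geometry of distribution-constrained optimal stopping problems. *Probability Theory and Related Fields* 172, 2018.

[19] P. Erdős. On the law of the iterated logarithm. *Annals of Mathematics* 43, 1942.

[20] H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics* 41, 1970.

## A Proofs

### A.1 No inequality in Theorem 6 is redundant

Fix a corridor $C$ of length $n<T$. We construct a positive increasing schedule for which (8) is tight at $C$ and strict at every other corridor. Subtracting a small constant from all its entries then violates only the inequality of $C$.

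We build $r$ backwards, together with the functions $U_t$ of (9). Write $V_t=PU_{t+1}$. For $t>n$, choose the budgets so that

$$g_t(s)=(s-u_n)_+-(t-n-1).$$

Then $U_t=g_t$ for $t>n$, and $g_t>V_t$ for $n<t<T$.

We maintain the following invariant for $t\le n$: all slopes of $V_t$ between the sites $l_t-2$ and $u_t+2$ lie strictly between $0$ and $1$. For $t=n$ these slopes are $1/4$ and $3/4$.

Given the invariant at some $t\ge1$, choose the budgets so that

$$V_t(l_t-2)<-r_t^0<V_t(l_t),\qquad u_t-V_t(u_t)<r_t^1<u_t+2-V_t(u_t+2).$$

Then $g_t<V_t$ at the sites of $[l_t,u_t]$, and $g_t>V_t$ at all other sites. The slopes of $U_t$ between $l_t-2$ and $u_t+2$ lie in $(0,1)$. The walls move by one per round, so each slope of $V_{t-1}$ between $l_{t-1}-2$ and $u_{t-1}+2$ is the average of one of these slopes and another in $[0,1]$. This preserves the invariant.

Since $V_t\ge Pg_{t+1}\ge g_{t+1}$, our choices give $r_t^k<r_{t+1}^k$. Add a constant to all budgets so that $V_0(0)=0$. The invariant at $t=0$ then gives $r_1^0\ge-V_0(-2)>0$ and $r_1^1\ge2-V_0(2)>0$.

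The walk of $C$ continues exactly where $V_t>g_t$, and it stops with the label that attains $g_t$. So $\mathbb E[IS_\sigma-r_\sigma^I]=V_0(0)=0$.

The walk of any other corridor differs from it with positive probability. At the first difference it either stops where $g_t<U_t$ or continues where $V_t<U_t$. As $U_t(S_t)$ is a supermartingale, that corridor has $\mathbb E[IS_\sigma-r_\sigma^I]<0$. ∎

### A.2 Necessity in Theorem 10

For the fair walk, define

$$\operatorname{val}(\theta)=\sup_\tau\mathbb E\bigl(S_\tau-\theta(\tau)\sqrt\tau\bigr)_+,$$

where $\tau\ge1$ ranges over bounded stopping times. If the schedule of Theorem 10 is realisable with constant $c$, then Lemma 2 with the label $I=\mathbf 1\{S_\tau>\theta(\tau)\sqrt\tau\}$ gives $\operatorname{val}(\theta)\le c$. We assume that $\operatorname{val}(\theta)<\infty$ and $c(\theta)=\infty$, and derive a contradiction.

*Step 1: we may assume that $\theta(t)=\sqrt{\ln t}+o(1)$.* First replace $\theta(t)$ by $\max\{\theta(t),\sqrt{\ln t}\}$ for $t\ge1$. This cannot increase $\operatorname{val}$. The integral still diverges. This is clear if $\theta$ is unchanged for all large $t$. Otherwise there are arbitrarily large $t$ at which the new function equals $\sqrt{\ln t}$, and each such interval $[t/2,t]$ contributes at least $1/2$.

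Next let $\theta^*(t)=\sqrt{\ln t+3\ln\ln t}$ for $t\ge16$, extended as a constant to smaller $t$. Then $c(\theta^*)<\infty$, so $\operatorname{val}(\theta^*)<\infty$ by the sufficiency part. Replace $\theta$ by $\min\{\theta,\theta^*\}$. The integral still diverges, and the new value is at most $\operatorname{val}(\theta)+\operatorname{val}(\theta^*)<\infty$.

*Step 2: the stopping rule.* Let

$$\beta_t=\sqrt t\,\bigl(\theta(t)+1/\theta(t)\bigr)=\sqrt t\,\bigl(\sqrt{\ln t}+o(1)\bigr).$$

This sequence is non-decreasing. Choose $t_0=2^{j_0}$ so large that $\beta_t\ge0.95\sqrt{t\ln t}$ for $t\ge t_0$, and $\sum_{j\ge j_0}2^{-j/36}\le1/4$. Let $\tau$ be the first $t\ge t_0$ with $S_t\ge\beta_t$. When $\tau<\infty$ we have

$$S_\tau-\theta(\tau)\sqrt\tau\ge\sqrt\tau/\theta(\tau).\tag{13}$$

*Step 3: a biased walk stops in a prescribed block.* For a large integer $n$, put

$$\Lambda=\sqrt{\ln n},\qquad n'=n+\lceil30n/\Lambda\rceil,\qquad d=(\Lambda-12)/\sqrt n .$$

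Let $\mathbb Q$ be the law under which the signs $\epsilon_t$ are independent with mean $d$, and let $Z_t=S_t-dt$. We claim that $\mathbb Q(n<\tau\le n')\ge1/4$ for all large $n$.

For $t_0\le t\le n/4$, monotonicity of $t/\ln t$ gives $dt\le0.6\sqrt{t\ln t}$. So $\beta_t-dt\ge\frac13\sqrt{t\ln t}$ in this range. By Hoeffding's maximal inequality, a crossing at such a time $t\in[2^j,2^{j+1})$ has probability at most

$$\exp\Bigl(-\frac{2^jj\ln2/9}{2\cdot2^{j+1}}\Bigr)=2^{-j/36}.$$

Hence $\mathbb Q(\tau\le n/4)\le1/4$.

For $n/4\le t\le n$ we have $\sqrt{t\ln t}\ge\Lambda t/\sqrt n$, and so $\beta_t-dt\ge(3-o(1))\sqrt n$. At the end of the block,

$$\beta_{n'}=(\Lambda+15+o(1))\sqrt n,\qquad dn'=(\Lambda+18+o(1))\sqrt n .$$

Since $n'\le2n$, Kolmogorov's inequality shows that $\max_{t\le n'}|Z_t|<2\sqrt n$ with probability at least $1/2$. On that event there is no crossing in $[n/4,n]$, and $S_{n'}\ge\beta_{n'}$. This proves the claim.

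*Step 4: back to the fair walk.* Let $\lambda=\operatorname{artanh}d$, and let $\mathbb P$ be the fair law. On the event $\{n<\tau\le n'\}$ we have $0<S_\tau\le\beta_\tau+1$. Also $\ln\cosh\lambda=\lambda^2/2+O(\lambda^4)$ and $n'\lambda^4=o(1)$. So for large $n$, the log-likelihood ratio of $\mathbb Q$ to $\mathbb P$ at time $\tau$ satisfies

$$\lambda S_\tau-\tau\ln\cosh\lambda\le\frac{S_\tau^2}{2\tau}+o(1)\le\frac{\theta(n')^2}2+2 .$$

Therefore

$$\mathbb P(n<\tau\le n')\ge\tfrac14e^{-2}\,e^{-\theta(n')^2/2}.$$

By (13), the block $(n,n']$ contributes at least a fixed positive multiple of

$$\frac{\sqrt n}{\Lambda}\,e^{-\theta(n')^2/2}\tag{14}$$

to $\mathbb E\bigl[(S_\tau-\theta(\tau)\sqrt\tau)_+;\ \tau<\infty\bigr]$.

The next block $(n',(n')']$ has length $O(n/\Lambda)$, and $\theta\ge\theta(n')$ on it. So it contributes at most a fixed multiple of (14) to $c(\theta)$.

Iterate $n\mapsto n'$. Since $c(\theta)=\infty$, the terms (14) have infinite sum. The bounded stopping times $\tau\wedge T$ then show that $\operatorname{val}(\theta)=\infty$, a contradiction. ∎
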